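# Random Weighting Estimation of Kernel Density in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$ with common density $f$, let $f_n$ be a kernel density estimator with bandwidth $h$, and let $\hat H_n$ be its random weighting version with flat Dirichlet weights. We determine when the conditional law of $\hat H_n-f_n$ approximates the law of $f_n-Ef_n$ in total variation, and hence for all statistics of the error at once. The density is assumed bounded above and away from zero on a cube that does not carry all the mass; it need not be smooth. The estimator is computed on a grid of mesh $\Delta$ in that cube, either by linear binning, or exactly with a compactly supported Lipschitz kernel and $h/\Delta$ fixed. If $\Delta\to0$ and $n\Delta^d\to\infty$, the expected distance has exact order $\min\{1,(n\Delta^{2d})^{-1/2}\}$, and no procedure achieves a smaller order uniformly over such densities. For Schwartz kernels and $n^{-a}\le h\le n^{-b}$ with $0<b\le a<1/(2d)$, the two exact error curves can be coupled so that, with probability tending to one, they agree on a compact subset of the open cube up to any prescribed power of $1/n$.

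**Keywords:** random weighting estimation, Bayesian bootstrap, kernel density estimation, total variation, and minimax rate.

## 1. Introduction

Random weighting replaces the equal masses of the empirical distribution by Dirichlet weights [2, 3]. Gao and Zhong [1] applied it to the kernel density estimator and bounded the Kolmogorov distance at one point. One of their reasons for preferring it to the bootstrap is that the resulting distribution has a density. A Kolmogorov bound makes no use of this property, but a total variation bound does. For the estimated curve, such a bound validates the method for every statistic of the error simultaneously. This includes discontinuous statistics, such as the location of the largest error or the number of excursions beyond a level.

Existing theory usually treats one statistic or one class of sets. The supremum is studied in [4–6], and near root-$n$ bounds for rectangles have recently been obtained in [7, 8]. These results allow much smaller bandwidths than ours, but concern those sets only. Strong approximation treats the whole curve, with a positive error. The Gaussian coupling of Rio [9] was improved by Cattaneo and Yu [10] to error $(nh^d)^{-1/\max(d,2)}$ for Lipschitz kernels, up to logarithms. They note that no coupling was available for projections of higher order. Neumann's bootstrap coupling [5] has error about $(nh^d)^{-1/(d+4)}$; see [11] for this rate and for recent couplings of Yurinskii type.

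Normal approximation in total variation is well understood in fixed dimension [12]. In growing dimension, the closest results concern cell counts. They treat multinomial vectors after noise has been added [13, 14], and posterior laws of cell probabilities [15, 16]. The condition that the squared dimension be small relative to $n$ already appears there. For a kernel estimator no noise is added, and each summand lies on a $d$-dimensional surface in a space of high dimension.

This paper finds the exact order of the total variation error of random weighting for kernel estimators computed on a grid, and shows that this order is minimax optimal. The proof gives two results of separate interest. One is a normal approximation in total variation for the sampling law itself. The other is a bound for random weighting that holds in every dimension under a fourth moment condition.

We borrow three devices. They are the splitting of a smooth component from a law [12], the use of stability under shifts to strengthen a weak distance [17], and the carrying of rounding errors used in sigma–delta quantization [18].

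## 2. Theorems

Let $P$ be the law of $X_1$, and let $(V_1,\dots,V_n)$ have the Dirichlet distribution $D(1,\dots,1)$, independently of the data. With $K_h=h^{-d}K(\cdot/h)$, put

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat H_n(x)=\sum_{i=1}^nV_iK_h(x-X_i).\tag{1}$$

More generally, for a function $g$ put

$$Z_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_i)-Pg\big),\qquad Z_n^*(g)=\sqrt n\sum_{i=1}^n\Big(V_i-\frac1n\Big)g(X_i).\tag{2}$$

Let $Z$ be the centred Gaussian process with the covariance of $Z_n$. We write $\mathrm{TV}$ for the total variation distance between laws. A star on $P$, $E$ or $\mathrm{TV}$ means that the data are held fixed. For a class $\mathcal G$ of functions, $D_n$ is the total variation distance between the conditional law of $(Z_n^*(g))_{g\in\mathcal G}$ and the law of $(Z_n(g))_{g\in\mathcal G}$.

Call the closed cubes of the lattice $\Delta\mathbb Z^d$ *cells*. Let $\Omega$ be a union of $q\ge1$ cells with $q\Delta^d\le1$, and put $m=n\Delta^d$. We use the following conditions.

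- (i) For a fixed $M\ge4$, we have $1/M\le f\le M$ on $\Omega$ and $P(\Omega^c)\ge1/M$.
- (ii) $U$ is a fixed finite-dimensional space of Lipschitz functions on $[0,1]^d$ that contains the constants, and $\mathcal G\subset\mathcal S$. Here $\mathcal S$ is the space of continuous functions on $\mathbb R^d$ that vanish outside $\Omega$ and belong to $U$ on each cell after rescaling.
- (iii) There are a fixed $c_0>0$, a fixed integer $R$, and a fixed continuous $g_0\ne0$ supported in $[0,R]^d$ with the following property. The span of $\mathcal G$ contains at least $c_0q$ functions $g_0((\cdot-z)/\Delta)$, $z\in\Delta\mathbb Z^d$, whose cubes $z+[0,R\Delta]^d$ are disjoint and lie in $\Omega$.

Positive constants $c,C$ depend only on $d$ and on the objects declared fixed.

**Theorem 1.** Suppose (i) and (ii) hold and $n\ge2$. Then, for the processes indexed by $\mathcal G$,

$$\mathrm{TV}(Z_n,Z)\le C\sqrt{q/m},\qquad ED_n\le C\sqrt{q/m}.\tag{3}$$

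Moreover, with probability at least $1-n^{-2}$,

$$D_n\le C\sqrt{(q+\log n)/m}.\tag{4}$$

For any measurable real function $T$, the random weighting p-value of $T(Z_n)$ differs from the exact p-value by at most $D_n$. The resulting test therefore has level at most $\alpha+C\sqrt{(q+\log n)/m}$ at nominal level $\alpha$. No continuity or anti-concentration property of $T$ is needed.

**Theorem 2.** Suppose (i)–(iii) hold and $\min(q,m)\ge C$.

(a) For every such $f$,

$$ED_n\ge\max\Big\{c\min\big(1,\sqrt{q/m}\big),\ 1-C\sqrt{m/q}\Big\}.\tag{5}$$

(b) For every estimator of the law of $(Z_n(g))_{g\in\mathcal G}$, there is a density satisfying (i) under which its expected total variation error is at least $c\min(1,\sqrt{q/m})$.

(c) Every discrete law, in particular that of Efron's bootstrap, is at distance at least $1-C/\sqrt m$ from the law of $(Z_n(g))_{g\in\mathcal G}$.

Part (c) reflects discreteness only. It does not say that Efron's bootstrap fails for a statistic chosen in advance.

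The random weighting half of Theorem 1 comes from a general result.

**Theorem 3.** Let $Y_1,\dots,Y_n$ be independent and identically distributed in $\mathbb R^p$, with mean zero and identity covariance. Put $W=\sqrt n\sum_iV_i(Y_i-\bar Y)$. There is an absolute constant $C$ such that

$$E\,\mathrm{TV}^*\big(W,N(0,I)\big)\le C\sqrt{E|Y_1|^4/n}.\tag{6}$$

We now specialize to kernel estimators. Linear binning [19] replaces $K_h(x-y)$ in (1) by $\sum_zK_h(x-z)\Lambda_z(y)$. The sum runs over the lattice nodes in the interior of $\Omega$, and $\Lambda_z(y)=\prod_j(1-|y_j-z_j|/\Delta)_+$.

**Corollary 1.** Let $\Omega=[0,1]^d$ and suppose (i) holds. Let $1/\Delta$ be an integer, with $\Delta\to0$ and $n\Delta^d\to\infty$. Consider either of the following.

(a) The whole linearly binned curve, with any integrable $K$ that is not almost everywhere zero, and any $h>0$.

(b) The exact estimator at all nodes $x$ for which $K_h(x-\cdot)$ vanishes outside $\Omega$. Here $K\ne0$ is Lipschitz with compact support, and $h/\Delta$ is fixed.

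Then

$$ED_n\asymp\min\{1,(n\Delta^{2d})^{-1/2}\},\tag{7}$$

and this order is minimax optimal under (i). The expected distance tends to zero if and only if $n\Delta^{2d}\to\infty$, and tends to one if $n\Delta^{2d}\to0$.

For the usual choice $\Delta\asymp h\asymp n^{-1/(d+4)}$, random weighting is thus consistent in total variation for the centred error exactly when $d\le3$. The next result includes the bias.

**Corollary 2.** Let $K$ be Lipschitz and supported in $[-1,1]^d$, with $K(0)\neq0$ and $\int K=1$. Suppose its moments of orders $1,\dots,\lceil\lambda\rceil-1$ vanish. Take $\Delta=h$, choose $k$ nodes, and let $\Omega$ be the union of the cells touching them, with volume at most one. Suppose (i) holds and $f$ has Hölder norm of order $\lambda$ at most $M$. With probability at least $1-n^{-2}$, the conditional law of $\hat H_n-f_n$ and the law of $f_n-f$ at these nodes are within total variation distance

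$$C\sqrt{\frac{k+\log n}{nh^d}}+C\sqrt{k\,nh^{d+2\lambda}}.\tag{8}$$

Take $d=1$ and the bandwidth $h=(\sqrt{\log n}/n)^{1/(1+\lambda)}$ of [1]. For $k=1$, (8) gives the almost sure rate of [1], now in total variation for these kernels. For $k\asymp1/h$, which covers a whole interval, (8) still tends to zero when $\lambda>1$.

Both continuity and a grid are needed for total variation. With a box kernel, $f_n(x)$ is discrete, while $\hat H_n(x)$ is asymptotically normal in total variation by Theorem 3. Without a grid, the curve $\hat H_n-f_n$ on $\mathbb R^d$ lies in the span of $n$ given translates of $K_h$. An independent copy of $f_n-Ef_n$ almost surely does not, because translates are linearly independent. For smooth kernels, however, an arbitrarily small polynomial tolerance removes this obstacle.

**Corollary 3.** Suppose (i) holds on $[0,1]^d$. Fix a closed cube $I$ in its interior, a Schwartz kernel $K\ne0$, and $A,\varepsilon>0$. Let $h\le n^{-\varepsilon}$. One can construct the data, the weights and a copy $f_n'$ of $f_n$, with the weights and the copy each independent of the data, so that

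$$P\Big\{\sqrt{nh^d}\,\sup_I\big|(\hat H_n-f_n)-(f_n'-Ef_n')\big|>n^{-A}\Big\}\le\frac{Cn^{\varepsilon}}{\sqrt{nh^{2d}}}.\tag{9}$$

Conversely, suppose $K$ also has compact support, $A\ge1$, $nh^d\to\infty$ and $nh^{2d}\le1$. Then the probability in (9) is eventually bounded away from zero for every such construction.

## 3. Proof of Theorems

We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\mathcal W_r$ for the Euclidean Wasserstein distance of order $r$. The Hellinger distance is defined by $\mathrm{Hel}^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric that decreases under Markov kernels, and $\mathrm{TV}^2\le\mathrm{Hel}^2\le\chi^2$. Its square is jointly convex and is subadditive over independent components.

Five lemmas are needed.

**Lemma 1.** [20, Theorem 1] Let $Y_1,\dots,Y_n$ be independent and identically distributed in $\mathbb R^p$, centred, with identity covariance. Then, for an absolute constant $C$,

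$$\mathcal W_2\Big(n^{-1/2}\sum_iY_i,\ N(0,I)\Big)\le Cp^{1/4}\big\|E|Y_1|^2Y_1Y_1^{T}\big\|^{1/2}n^{-1/2}.$$

In particular, the distance is at most $C\beta\sqrt{p/n}$ if $|Y_1|\le\beta$.

The next lemma is standard; compare [21].

**Lemma 2.** Let $S$ be an integrable random vector and $\tau$ an integrable random matrix. Suppose $E[S\cdot\nabla\phi(S)]=E\langle\tau,\nabla^2\phi(S)\rangle$ for all smooth $\phi$ with bounded first and second derivatives. Then, for $\theta>0$,

$$\mathcal W_1(S,N(0,\theta I))\le\theta^{-1/2}E\|\tau-\theta I\|.$$

*Proof.* By scaling take $\theta=1$. Let $\phi$ be 1-Lipschitz, $P_t$ the Ornstein–Uhlenbeck semigroup, and $G$ standard normal. Then

$$E\phi(G)-E\phi(S)=\int_0^\infty E\langle I-\tau,\nabla^2P_t\phi(S)\rangle\,dt,$$

$$\nabla^2P_t\phi(x)=\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\,E\big[G\otimes\nabla\phi(e^{-t}x+\sqrt{1-e^{-2t}}\,G)\big].$$

The last expectation has norm at most one by Bessel's inequality, and its prefactor integrates to one. ∎

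**Lemma 3.** Let $S',S''$ be independent and let $1/3\le\theta\le2/3$. Suppose $\mathrm{TV}(S''+\mu,S'')\le L|\mu|+\delta$ for all $\mu$. Then

$$\mathrm{TV}(S'+S'',N(0,I))\le L\,\mathcal W_1(S',N(0,\theta I))+\delta+\mathcal W_1(S'',N(0,(1-\theta)I)).$$

*Proof.* Couple $S'$ optimally with $G'\sim N(0,\theta I)$, independently of $S''$. By convexity, replacing $S'$ by $G'$ costs at most the first two terms. Next, $\mathrm{TV}(G'+\mu,G')\le|\mu|$. The same argument therefore replaces $S''$ by a normal vector at the cost of the third term. ∎

**Lemma 4.** Let $u=(1,u_1,\dots,u_l)$ be a basis of $U$. Let $\Pi$ be a finite Poisson process on $[0,1]^d$ with intensity everywhere at least $\gamma\ge1$, and put $T=\sum_{x\in\Pi}u(x)$. Then

$$\mathrm{Hel}(T+t,T)\le C(1+|t|)/\sqrt\gamma\qquad(t\in\mathbb Z\times\mathbb R^l).\tag{10}$$

*Proof.* Excess intensity adds an independent vector to $T$, so we may assume that the intensity equals $\gamma$. The left side of (10) is an even, subadditive function of $t$.

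*Adding points.* Let $(X_1',\dots,X_r')$ be independent of $\Pi$, with joint density $w\le w_0$. By the multivariate Mecke formula [22, Theorem 4.4], the process obtained by adding these points has density

$$L(\Pi)=\gamma^{-r}\sum w(x_1,\dots,x_r)$$

with respect to the law of $\Pi$. The sum is over ordered $r$-tuples of distinct points of $\Pi$.

Now $EL(\Pi)^2$ is the expectation of $L$ at the enlarged process. Sorting the tuples by the number $j$ of added points they contain gives

$$EL(\Pi)^2\le1+w_0\sum_{j=1}^r\binom rj^2j!\,\gamma^{-j}.$$

Consequently

$$\mathrm{Hel}\Big(T+\sum_{i\le r}u(X_i'),\,T\Big)\le C(r,w_0)/\sqrt\gamma.\tag{11}$$

*A smooth component.* Put $\bar u=(u_1,\dots,u_l)$. For every proper subspace of $\mathbb R^l$, some partial derivative of $\bar u$ lies outside it on a set of positive measure. Otherwise a nontrivial combination of the $u_j$ would be constant.

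Choosing points successively and using Fubini's theorem, we see that $(x_1,\dots,x_l)\mapsto\sum_i\bar u(x_i)$ has a surjective differential on a set of positive measure. By the coarea formula, its law under uniform sampling dominates a nonzero bounded Lebesgue density. The convolution square of that density is continuous. Hence the law $\varrho$ of $\sum_{i\le2l}u(X_i')$, for independent uniform points, dominates a positive multiple of Lebesgue measure on some ball in $\{2l\}\times\mathbb R^l$. Let $2\epsilon$ be its radius.

*Shifts.* Let $\zeta$ be uniform on the concentric ball of radius $\epsilon$. Let $a\in\{0\}\times\mathbb R^l$ with $|a|\le\epsilon$. Both $\zeta$ and $\zeta+a$ have bounded densities with respect to $\varrho$. Each can therefore be realized by adding $2l$ points with a bounded joint density. By (11),

$$\mathrm{Hel}(T+a,T)\le\mathrm{Hel}(T+a,T+a+\zeta)+\mathrm{Hel}(T+a+\zeta,T)\le C/\sqrt\gamma.$$

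Subadditivity gives (10) on $\{0\}\times\mathbb R^l$.

Finally, let $e=(1,0,\dots,0)$ and let $X'$ be uniform. The vector $u(X')-e$ is bounded and lies in $\{0\}\times\mathbb R^l$. Convexity gives $\mathrm{Hel}(T+e,T+u(X'))\le C/\sqrt\gamma$. Together with (11) for $r=1$, this proves (10) for $t=e$. Subadditivity completes the proof. ∎

For signs $\epsilon_1,\dots,\epsilon_k$, define

$$Q(s)=k^{-1/2}\sum_{j=1}^k\epsilon_j(s_j^2-1),\qquad\psi=Ee^{iQ(G)},\quad G\sim N(0,I_k).$$

Note that $|\psi|=(1+4/k)^{-k/4}\ge e^{-1}$.

**Lemma 5.** Let $m\ge1$ and let $s_1,\dots,s_k$ be independent, with variances $\sigma_j^2$. Suppose each is a finite sum of independent centred variables $\zeta$ satisfying $E|\zeta|^r\le Cm^{1-r/2}E\zeta^2$ for $3\le r\le6$. Then

$$\Big|Ee^{iQ(s)}-\psi\exp\Big(\frac i{\sqrt k}\sum_j\epsilon_j(\sigma_j^2-1)\Big)\Big|\le\frac Ck\sum_j(1+\sigma_j^2)^3\big(m^{-1/2}+|\sigma_j^2-1|\big).\tag{12}$$

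*Proof.* For $|a|\le1$, the function $\phi(x)=e^{ia(x^2-1)}$ satisfies $|\phi'''(x)|\le20a^2(1+|x|^3)$. Replace the summands of $s_j$ one at a time by normal variables with the same variances. The intermediate sums have fourth moments at most $C(1+\sigma_j^2)^2$. Taylor's formula therefore gives

$$|E\phi(s_j)-E\phi(\sigma_jG_1)|\le Ca^2m^{-1/2}(1+\sigma_j^2)^3.$$

Also, $e^{-ia(v-1)}E\phi(\sqrt v\,G_1)=e^{-iav}(1-2iav)^{-1/2}$, and its derivative in $v$ has modulus at most $2a^2v$. Thus

$$\big|E\phi(\sigma_jG_1)-e^{ia(\sigma_j^2-1)}E\phi(G_1)\big|\le2a^2(1+\sigma_j^2)|\sigma_j^2-1|.$$

Take $a=\epsilon_j/\sqrt k$ and multiply over $j$. All factors have modulus at most one, so the errors add. ∎

In the proofs below, $J_1,J_2$ partition $\{1,\dots,n\}$ into sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and $\theta_J=|J|/n$.

**Proof of Theorem 3.** We may assume $n\ge2$. Write $V_i=\xi_i/\sum_j\xi_j$ with independent standard exponential $\xi_i$. Put $y_i=(1,Y_i)\in\mathbb R^{p+1}$, so that $Ey_iy_i^T=I$. For $J=J_1,J_2$ define

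$$S_J=\frac1{\sqrt n}\sum_{i\in J}(\xi_i-1)y_i,\qquad\rho_J=\Big\|\frac1n\sum_{i\in J}(y_iy_i^T-I)\Big\|.$$

Let $\rho=\rho_{J_1}+\rho_{J_2}$ and $\omega=n^{-2}\sum_i|y_i|^4$. We show that, for every data set,

$$\mathrm{TV}^*(W,N(0,I))\le C\big(\rho+\sqrt\omega+\sqrt{p/n}\big).\tag{13}$$

The identity $E[(\xi-1)\phi(\xi)]=E[\xi\phi'(\xi)]$ shows that Lemma 2 applies conditionally to $S_J$, with $\tau=n^{-1}\sum_J\xi_iy_iy_i^T$. Hence

$$\mathcal W_1(S_J,N(0,\theta_JI))\le\sqrt3\,(\rho_J+\sqrt\omega).\tag{14}$$

To control shifts, note that $e^{-x}\ge\frac13\,4x^2e^{-2x}$ for $x>0$. We may therefore draw independent Bernoulli variables $\eta_i$ with mean $1/3$ so that $\xi_i$ has density $4x^2e^{-2x}$ when $\eta_i=1$. The square root of this density has a derivative of $L^2$ norm one. Shifting it by $a$ thus costs at most $|a|$ in Hellinger distance.

Put $B=n^{-1}\sum_{J_2}\eta_iy_iy_i^T$. Then $E^*\|B-\theta_{J_2}I/3\|\le\rho+\sqrt\omega$. By Markov's inequality, $B\succeq I/18$ except with conditional probability at most $18(\rho+\sqrt\omega)$.

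On this event, shift each $\xi_i$ with $i\in J_2$ and $\eta_i=1$ by $a_i=n^{-1/2}y_i^TB^{-1}\mu$. This shifts $S_{J_2}$ by $\mu$, and $\sum_{J_2}\eta_ia_i^2=\mu^TB^{-1}\mu\le18|\mu|^2$. Hence

$$\mathrm{TV}^*(S_{J_2}+\mu,S_{J_2})\le\sqrt{18}\,|\mu|+18(\rho+\sqrt\omega).$$

By Lemma 3 and (14), $S_{J_1}+S_{J_2}$ is within $C(\rho+\sqrt\omega)$ of $N(0,I_{p+1})$ in total variation.

Write this vector as $(S_0,S)\in\mathbb R\times\mathbb R^p$. Then

$$W=\frac{S-S_0\bar Y}{1+S_0/\sqrt n}.\tag{15}$$

Suppose $(S_0,S)$ is replaced by a standard normal vector. Given $|S_0|\le\sqrt n/2$, Pinsker's inequality puts (15) within $C|S_0|(|\bar Y|+\sqrt{p/n})$ of $N(0,I)$. The remaining event has probability at most $4/n$. Since $|\bar Y|\le\rho$, we obtain (13).

Finally, $E\rho_J^2$ and $E\omega$ are at most $E|y_1|^4/n\le4E|Y_1|^4/n$, and $p\le E|Y_1|^4$. Taking expectations in (13) gives (6). ∎

**Proof of Theorem 1.** It suffices to treat $\mathcal G=\mathcal S\ne\{0\}$. We may assume $m\ge4M$, since otherwise the bounds are trivial.

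*Step 1: normalization.* For $g\in\mathcal S$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}g(X_1)\ge P(\Omega^c)\,Pg^2\ge M^{-2}\int g^2.$$

Equivalence of norms on $U$ then gives

$$\sum_{\text{cells }b}\ \sup_b|g|^2\le C\Delta^{-d}\operatorname{Var}g(X_1).\tag{16}$$

Choose a basis $F=(g_1,\dots,g_p)$ of $\mathcal S$ with identity covariance, and put $Y(x)=F(x)-PF$. Then $p\le Cq$, and by (16),

$$1+|Y(x)|^2\le\beta^2:=C\Delta^{-d}.$$

Put $S_J=n^{-1/2}\sum_JY(X_i)$. Lemma 1 gives

$$\mathcal W_1(S_J,N(0,\theta_JI))\le C\sqrt{q/m}.\tag{17}$$

By Lemma 3, the first bound in (3) follows once we prove

$$\mathrm{TV}(S_{J_2}+\mu,S_{J_2})\le C\big(|\mu|+\sqrt{q/m}\big)\qquad(\mu\in\mathbb R^p).\tag{18}$$

*Step 2: Poisson sampling.* Let $\Pi$ be a Poisson process with intensity $nf/4$. Let $N$ be its size and put $\Gamma=\sum_{x\in\Pi}F(x)$. Add to $\Gamma$ the values of $F$ at $(|J_2|-N)_+$ fresh observations. This Markov kernel acts on $(\Gamma,N)$ and commutes with shifts of $\Gamma$. Its output is within $P(N>n/2)\le4/n$ of the law of $\sum_{J_2}F(X_i)$. It is therefore enough to prove

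$$\mathrm{Hel}^2\big((\Gamma+\sqrt n\mu,N),(\Gamma,N)\big)\le C(|\mu|^2+q/m).\tag{19}$$

For each cell $b\subset\Omega$, let $u_b$ be the basis $u$ transported to $b$, and put $T_b=\sum_{x\in\Pi\cap b}u_b(x)$. Let $N_0$ count the points outside $\Omega$. These variables are independent. On each closed cell, $F=A_bu_b$ for some matrix $A_b$. Thus $\Gamma=\sum_bA_bT_b$, and $N$ is the sum of $N_0$ and the first coordinates of the $T_b$.

*Step 3: rounding.* Define a signed measure on $\Omega$ by $d\nu=\sqrt n\,(\mu\cdot Y)\,dP$. Then $\int F\,d\nu=\sqrt n\mu$. By the Cauchy–Schwarz inequality,

$$\sum_b|\nu|(b)^2\le Mm|\mu|^2,\qquad|\nu|(\Omega)\le\sqrt n|\mu|.\tag{20}$$

Lemma 4 requires integer masses in the cells, which we arrange as follows. Divide $\Omega$ into maximal rows of consecutive cells in the first coordinate direction. In a row $b_1,\dots,b_r$, let $z_j$ be the centre of the right face of $b_j$. Let $a_j$ be the fractional part of $\nu(b_1)+\dots+\nu(b_j)$. Put

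$$\nu_{b_j}=\nu|_{b_j}+a_{j-1}\delta_{z_{j-1}}-a_j\delta_{z_j},$$

where the middle term is absent for $j=1$.

This measure lives on the closed cell $b_j$. It has integer total mass, and its variation is at most $|\nu|(b_j)+2$. When we sum over the row, the added terms telescope to $-a_r\delta_{z_r}$. Since $F$ is continuous and vanishes outside $\Omega$, we have $F(z_r)=0$. Therefore

$$\sum_b\int F\,d\nu_b=\sqrt n\mu.$$

Shift $T_b$ by $t_b=\int u_b\,d\nu_b\in\mathbb Z\times\mathbb R^l$. Shift $N_0$ by the integer $t_0=-\sum_b\nu_b(b)$. Together these shifts move $(\Gamma,N)$ by exactly $(\sqrt n\mu,0)$. By (20),

$$\sum_b|t_b|^2\le C(m|\mu|^2+q),\qquad|t_0|\le\sqrt n|\mu|+q.$$

Each rescaled cell has intensity at least $m/(4M)$, so Lemma 4 applies. The count $N_0$ has mean at least $n/(4M)$. A unit shift of a Poisson variable with mean $\gamma$ has $\chi^2$ divergence $1/\gamma$, so the triangle inequality controls the shift by $t_0$. The left side of (19) is therefore at most

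$$\frac Cm\sum_b(1+|t_b|^2)+\frac{Ct_0^2}n\le C\Big(|\mu|^2+\frac qm+\frac{q^2}n\Big).$$

Since $q\Delta^d\le1$, we have $q^2/n\le q/m$. This proves (19), (18) and the first bound in (3).

*Step 4: the weights.* We have $E|Y(X_1)|^4\le\beta^2p$. Theorem 3 and the triangle inequality give the second bound in (3).

For (4), we may assume $q+\log n\le m$ and use (13). In that notation, $\|y_iy_i^T-I\|\le2\beta^2$. For $\|A\|\le1$,

$$E(y_i^TAy_i)^2\le\beta^2E|Ay_i|^2\le\beta^2.$$

Talagrand's inequality, in the form of [23], gives with probability at least $1-e^{-t}$

$$\rho_J\le2E\rho_J+C\beta\sqrt{t/n}+C\beta^2t/n.$$

Take $t=1+2\log n$ for both halves. Then $\rho\le C\sqrt{(q+\log n)/m}$ with probability at least $1-n^{-2}$. On this event,

$$\omega\le\frac{\beta^2}n\big(p+1+\sqrt{p+1}\,\rho\big)\le Cq/m.$$

Thus (4) follows from (13) and the first bound in (3). ∎

**Proof of Theorem 2.** Choose $k$ pairs of the translates in (iii), where $k\le c_0q/2$ will be specified. Let $B_j$ be the union of the two cubes of pair $j$, so that $\pi_j=P(B_j)\asymp\Delta^d$. Choose a linear combination $g_j$ of that pair with $Pg_j=0$ and $Pg_j^2=1$. Then $|g_j|\le C\Delta^{-d/2}$.

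Put $W=(Z_n^*(g_j))_{j\le k}$. Let $s=(Z_n(g_j))_{j\le k}$ be computed from an independent sample.

*Step 1: the sampling law.* For later use, allow $Pg_j^2=v_j$ with $|v_j-1|\le m^{-1/2}$. Condition on which set $B_j$, if any, contains each observation. Lemma 5 then applies to $s$ with $\sigma_j^2=v_jN_j/(n\pi_j)$, where $N_j$ is the count in $B_j$.

The $L^4$ norm of $\sigma_j^2-v_j$ is $O(m^{-1/2})$. The variance of $k^{-1/2}\sum_j\epsilon_j\sigma_j^2$ is at most $Ck^{-1}\sum_j(n\pi_j)^{-1}\le C/m$. Hence, uniformly in the signs,

$$Ee^{iQ(s)}=\psi\exp\Big(\frac i{\sqrt k}\sum_j\epsilon_j(v_j-1)\Big)+O(m^{-1/2}).\tag{21}$$

*Step 2: the random weighting law.* Return to $v_j=1$, and define

$$\hat\sigma_j^2=\frac1n\sum_ig_j(X_i)^2,\qquad\epsilon_j=\operatorname{sign}(\hat\sigma_j^2-1),\qquad\vartheta=\frac1{\sqrt k}\sum_j|\hat\sigma_j^2-1|,$$

with $\operatorname{sign}0=1$. Since $q$ is large,

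$$\operatorname{Var}g_j(X_1)^2\ge\pi_j^{-1}-1\ge c\Delta^{-d}.$$

Thus $\hat\sigma_j^2-1$ has second moment at least $c/m$. Its fourth moment is at most $C/m^2$. By Hölder's inequality,

$$E\vartheta\ge c\sqrt{k/m},\qquad E\vartheta^2\le Ck/m.\tag{22}$$

Use (15) with $Y_i=(g_j(X_i))_j$. It gives $W-S=-S_0W/\sqrt n-S_0\bar Y$. Here $S_0$ is independent of the data and of $W$, because the sum of the exponentials is independent of the Dirichlet weights. Also $E|W|^2\le k$, $E|S|^2=k$ and $E|\bar Y|^2=k/n$. It follows that

$$E|Q(W)-Q(S)|\le k^{-1/2}E\big(|W-S||W+S|\big)\le4\sqrt{k/n}\le Cm^{-1/2}.\tag{23}$$

Given the data, the coordinates of $S$ are independent, and Lemma 5 applies with variances $\hat\sigma_j^2$. Therefore

$$E\big|E^*e^{iQ(W)}-\psi e^{i\vartheta}\big|\le Cm^{-1/2}.$$

Now use (21), (22) and $|e^{i\vartheta}-1|\ge\vartheta-\vartheta^2$. We obtain

$$2ED_n\ge E\big|E^*e^{iQ(W)}-E^*e^{iQ(s)}\big|\ge c\sqrt{k/m}-Ck/m-Cm^{-1/2}.\tag{24}$$

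Take $k=\lfloor\min(c_0q/2,c'm)\rfloor$ with $c'\le1$ small. When $\min(q,m)$ is large enough, (24) gives the first bound in (5).

*Step 3: distance near one.* Now take $k=\lfloor c_0q/2\rfloor$. For fixed signs, $EQ(s)^2\le C$. Indeed $Es_j^4\le C$, and $\operatorname{Cov}(s_j^2,s_{j'}^2)=-1/n$ for $j\ne j'$.

On the other hand, $E^*Q(S)=\vartheta$ and $E\operatorname{Var}^*Q(S)\le C$. Replacing one observation by an independent copy changes $\vartheta$ by at most $C/(m\sqrt k)$, and changes it with probability at most $Ck\Delta^d$. The Efron–Stein inequality gives $\operatorname{Var}\vartheta\le C/m$. With (23), this yields $E|Q(W)-E\vartheta|\le C$.

Apply Markov's inequality to the set $\{Q>E\vartheta/2\}$ under both laws. We get $ED_n\ge1-C/E\vartheta$, and (22) completes the proof of (a).

*Step 4: the minimax bound.* Take $k$ as in Step 2. Let $f_0=1/2$ on $\Omega$, with the remaining mass placed outside. Under $f_0$, choose $g_j$ proportional to the difference of its two translates.

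On each cube of $B_j$, let $w_j$ be the same constant multiple of $g_j^2$ minus its average over that cube. Put $w_j=0$ elsewhere. The function $g_0^2$ is not constant, so we can choose the multiple to make

$$|w_j|\le C,\qquad\int w_jf_0=0,\qquad\int w_jg_jf_0=0,\qquad\int w_jg_j^2f_0=1.$$

The third relation holds because the two cubes contribute opposite amounts. For $\chi\in\{-1,1\}^k$ and small $\delta\in(0,1]$, the density

$$f_\chi=f_0\Big(1+\delta m^{-1/2}\sum_j\chi_jw_j\Big)$$

satisfies (i). Under it, $Pg_j=0$ and $v_j=1+\delta\chi_jm^{-1/2}$.

Suppose $\chi$ and $\chi'$ differ in at least $k/8$ coordinates, and use the signs $\epsilon=\chi$. The two phases in (21) differ by an amount between $\delta\sqrt{k/m}/4$ and $2\delta\sqrt{k/m}\le2$. The laws of $s$ are therefore at total variation distance at least

$$c\delta\sqrt{k/m}-Cm^{-1/2}.$$

The Varshamov–Gilbert lemma supplies at least $2^{k/8}$ sign vectors that are pairwise so separated. The Kullback–Leibler divergences between the corresponding sample laws are at most $Cn\delta^2m^{-1}k\Delta^d=C\delta^2k$. Fix $\delta$ small, and then require $k$ to be large. Fano's inequality [24, Chapter 2] proves (b).

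*Step 5: discrete laws.* Apply the first bound in (3) to $g_1$ alone, with $\Omega$ replaced by $B_1$. This set has $2R^d$ cells, so $Z_n(g_1)$ is within $C/\sqrt m$ of a normal law. A discrete law is at distance one from that normal law, which proves (c). ∎

**Proof of Corollary 1.** In case (a), take $U$ to be the multilinear polynomials. Distinct translates of $K_h$ are linearly independent, as their Fourier transforms show. The functions indexing the binned curve therefore span exactly the $\Lambda_z$, and (ii) and (iii) hold.

In case (b), the functions $K_h(x-\cdot)$ have only finitely many distinct restrictions to cells, up to rescaling and a constant factor. Let $U$ be spanned by these restrictions and the constants. Again (ii) and (iii) hold.

In both cases $q/m=(n\Delta^{2d})^{-1}$. Apply Theorems 1 and 2. ∎

**Proof of Corollary 2.** Choose $U$ as in Corollary 1(b), and note that $q\le2^dk$. For $g=\sum_xa_xK((x-\cdot)/h)$, summed over the chosen nodes, we have $g(x)=a_xK(0)$ at each of them. By (16), the covariance matrix of $\sqrt{nh^d}(f_n-Ef_n)$ at these nodes is at least $cI$.

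The normalized bias vector has norm at most $C\sqrt{knh^{d+2\lambda}}$, by Taylor's formula. Shifting the corresponding normal law by this vector costs at most a constant times that norm. Combine this with (3) and (4). ∎

**Proof of Corollary 3.** We may assume $nh^{2d}\ge1$ when proving (9). Put $\Delta=1/\lceil n^{\varepsilon/d}/h\rceil$. Let $U$ consist of the polynomials of degree at most $r$ in each variable.

For $x\in I$, interpolate $K_h(x-\cdot)$ on each cell at equally spaced tensor nodes, including the endpoints. Replace the values on the boundary of $[0,1]^d$ by zero, and extend the result by zero. This gives $g_x\in\mathcal S$ with

$$\sup_y|K_h(x-y)-g_x(y)|\le C_{r,B}\,h^{-d}\big((\Delta/h)^{r+1}+h^B\big)$$

for every $B>0$. Both error curves integrate the kernel against signed measures of variation at most two. For sufficiently large fixed $r$ and $B$, replacing the kernel by $g_x$ thus changes each normalized curve by at most $Cn^{-A-1}$.

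Given the data, couple $Z_n^*$ maximally on $\mathcal S$ with the process of a new sample. By Theorem 1, the two processes differ with probability at most

$$C\Delta^{-d}n^{-1/2}\le Cn^\varepsilon(nh^{2d})^{-1/2}.$$

This proves (9), after enlarging $C$ to cover small $n$.

For the converse, take $\Delta=h$ and let $\Omega$ be the union of the cells inside $I$. Then $q\ge cm$. In Step 2 of the proof of Theorem 2 we have $k\asymp m$, so the middle term of (24) is bounded away from zero.

Outside the event in (9), the corresponding coordinates of $W$ and $s$ differ by at most $C/n$. There $|Q(W)-Q(s)|\le Cn^{-1}|W+s|$, and this bound has expectation $O(\sqrt k/n)=o(1)$. The middle term of (24) is therefore at most twice the probability in (9), plus $o(1)$. ∎

## 4. Conclusions

Under conditions (i)–(iii), random weighting approximates the sampling law in total variation with expected error of exact order $\min(1,\sqrt{q/m})$, once $q$ and $m$ are large. Here $q$ is the number of grid cells, and $m$ is the order of the number of observations per cell. No procedure improves this order uniformly over the stated density class. For the grid estimators of Corollary 1, one theorem therefore covers every statistic of the centred error, precisely when $n\Delta^{2d}\to\infty$. The limiting distance in the critical regime $q\asymp m$, and the best rate on finer grids when $f$ is known to be smooth, remain to be determined.
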